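# Capacity-Ordered Proxy Bias: Searching Many Architectures at the Cost of Evaluating One

Claude

*Autonomous unpublished manuscript*

## Abstract

Short training runs are often thought to underestimate large architectures more than small ones. Existing theory gives larger models wider error bars, and its worst-case cost is that of training all $N$ candidates almost to convergence. We ask what happens if the biases themselves are ordered by capacity, while terminal accuracies remain arbitrary.

Suppose the bias at fidelity $f$ is at most $gf^{-\alpha}$. For $\alpha<1$ and a total order, the minimax cost of finding an $\varepsilon$-optimal architecture is, up to constants, one lowest-fidelity pass over the pool plus the cost of accurately evaluating a single architecture. For a partial order, the second term is multiplied by its width. For a total order and an arbitrary bias envelope, we characterize the high-confidence cost by a sum of cube roots of the envelope. At $\alpha=1$ this gives a cubed logarithmic overhead, which becomes a squared logarithm with exact evaluations. A knockout algorithm attains these bounds. At moderate confidence, one logarithmic factor remains open in the critical case.

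## 1 Introduction and Motivation

Neural architecture search (NAS) compares candidates after partial training, and the comparison can favor small models that learn quickly. Liz Lemma and Future Detective [1] formalize this with a one-sided proxy bias satisfying
$$0\le\beta_x(f)\le g(s(x))f^{-\alpha},\qquad \alpha\in(0,1],$$
where $s(x)$ is a known capacity statistic. Their algorithm CASH uses capacity to decide how long each architecture should train.

Their motivation says more than their model does. If larger architectures are late bloomers, then a larger architecture has more accuracy left to gain, whereas the model only permits it to have more. We therefore ask:

> What does it cost to find a good architecture when the proxy bias itself, and not just its upper bound, increases with capacity?

Under this assumption, a larger model that already ties a smaller one will finish at least as well. The smaller one can be dropped even when both scores are heavily biased. This observation alone may remove nothing, since early scores can decrease strictly with capacity. We must also discard near-ties, and the small losses accumulate across fidelities. Their accumulation determines the answer.

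Write
$$F=\max\{1,(g/\varepsilon)^{1/\alpha}\},\qquad V=\sigma^2\varepsilon^{-2}\log(2/\delta),\qquad \Lambda=\log_2(2\min\{N,F\}),$$
where $\sigma$ is the noise scale and $\delta$ the error probability. Estimating one terminal score to accuracy $\varepsilon$ by averaging long runs costs order $VF$. We obtain the following minimax costs, up to constants depending only on $\alpha$.

| Capacity order | Decay | Minimax cost |
|---|---|---|
| none (baseline) | any $\alpha$ | $VNF$ |
| total | $\alpha<1$ | $V(N+F)$ |
| partial, of width $w$ | $\alpha<1$ | $V(N+wF)$ |
| total | $\alpha=1$ | $V(N+F\Lambda^3)$, if $\delta\le1/\min\{N,F\}$ |
| total | $\alpha>1$ | $V(N+FN^{1-1/\alpha})$ |

Our first contribution is a lower bound for every bias envelope, which hides a good architecture by spreading its advantage over many fidelity scales. Our second is a matching algorithm whose analysis needs no union bound over architectures. Our third extends the result for $\alpha<1$ to approximate orderings and to architecture-dependent training costs.

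## 2 Related Work

**Multi-fidelity best-arm identification.** The standard model bounds each arm's bias separately [2–4]. Poiani et al. [5] determine its instance-dependent cost as $\delta\to0$; see also [6]. A symmetric bound on the variation of the bias across arms is considered in [3]. None of these assumptions specifies which of two arms has the larger bias, and none avoids high-fidelity evaluation of a linear number of arms in the worst case. Successive halving and Hyperband [7, 8] promote arms by observed score alone.

**Structured multi-fidelity optimization.** Fiegel, Gabillon and Valko [9] and de Montbrun and Gerchinovitz [10] assume regularity of the objective. The sizes of the search and of the required fidelity still multiply. For example, the cost in [9] is of order $\varepsilon^{-d-1/\alpha}$ up to logarithms, where $d$ is the near-optimality dimension.

**Ordered bias.** The closest modeling precedent we know is Wang, Stelmakh, Wei and Shah [11], who impose a known partial order on biases in human ratings. They study estimation from a fixed data set, without fidelities or query costs.

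**Techniques.** Using fewer points at more accurate levels, with three resulting cost regimes, is familiar from multilevel Monte Carlo [12, 13], where a sum of square roots appears. Discarding nearly dominated candidates resembles approximate Pareto sets [14] and price discretization [15]. Our final stage is a standard noisy knockout [16] with a median-elimination schedule [17]. The lower bounds use change of measure [18, 19].

**What is new here.** We place structure on the bias and none on the objective. To our knowledge, the resulting separation of pool size from training length, the dependence on width, and the cube-root formula are new.

## 3 Problem Setup and Preliminaries

**Queries and costs.** The set $\mathcal X$ contains $N\ge2$ arms with unknown terminal means $\mu_x\in\mathbb R$. A query $(x,f)$, with $f\ge1$, costs $f$. It returns
$$m_x(f)=\mu_x-\beta_x(f)$$
plus independent, centered, $\sigma^2$-sub-Gaussian noise. Costs $\kappa(x)f$ are treated in Section 7.

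**Ordered bias.** Each $\beta_x$ is nonincreasing, and
$$0\le\beta_x(f)\le\psi(f)\tag{1}$$
for a known finite, nonincreasing envelope $\psi$ that tends to zero. A strict partial order $\prec$ on $\mathcal X$ is known, and
$$x\prec y\quad\Longrightarrow\quad\beta_x(f)\le\beta_y(f)\quad\text{for all }f.\tag{2}$$
A scalar capacity without ties gives a total order. A vector of capacities gives the coordinatewise order. The empty order imposes only (1).

Let $w_k$ be the largest size of a subset containing no chain of more than $k$ arms, with $w_0=0$. These are the numbers studied by Greene and Kleitman [20], and $w=w_1$ is the width. We only need
$$w_{k+k'}\le w_k+w_{k'}.$$
To see this, split a set according to whether its longest chain ending at a given element has at most $k$ members.

**Objective.** An algorithm is $(\varepsilon,\delta)$-correct if, on every admissible instance, it returns $\hat x$ with $\mu_{\hat x}\ge\max_x\mu_x-\varepsilon$ with probability at least $1-\delta$. Put $\ell=\log(2/\delta)$, so that $V=\sigma^2\ell/\varepsilon^2$. We consider two settings.

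- In the noisy setting, $0<\varepsilon\le\sigma$ and $\delta\le1/4$. We write $C^*$ for the infimum of the worst-case expected cost over correct algorithms.
- In the exact setting, $\sigma=0$. We write $C^*_{\rm ex}$ for the corresponding cost over deterministic algorithms that never err.

**Complexity measures.** Let $\psi_j=\psi(2^j)$ and $J(t)=\min\{j\ge0:\psi_j\le t\}$. For integers $0\le a\le J(t)$ and $p\in\{2,3,4\}$, define
$$I_p(a,t)=\frac1t\Bigg(\sum_{j=a}^{J(t)-1}(2^j\psi_j)^{1/p}\Bigg)^p,\qquad K_p(t)=\min_{0\le a\le J(t)}\big\{N2^a+I_p(a,t)\big\}.$$
The term $N2^a$ pays for a first pass at fidelity $2^a$, and $I_p$ pays for later refinement. The choice $a=J(t)$ is the fixed-fidelity protocol. For partial orders we also use
$$G(t)=N+\max_{j\ge0}\,2^j\,w_{\lfloor\psi_j/t\rfloor}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. In statements about power laws, these constants may depend on $\alpha$.

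## 4 Why Some Costs Remain

All instances in this section use Gaussian noise, or no noise in the exact setting. The *base means* are $3\varepsilon/2$ for one reference arm and $0$ for all others. Only the reference arm is $\varepsilon$-optimal. It ceases to be so if another terminal mean exceeds $5\varepsilon/2$.

**Lemma 4.1 (Change of measure).** *Suppose two admissible instances have no common $\varepsilon$-optimal arm, and their proxy means differ by $D(x,f)$. For a correct algorithm of finite expected cost, its queries under the first instance satisfy*
$$\mathbb E\sum_tD(x_t,f_t)^2\ge\tfrac25\sigma^2\ell.$$

*Proof.* By [19, Lemma 1], the expected sum of the divergences of the queried distributions is at least the binary relative entropy between the two probabilities of any event determined at stopping. Take the event that the output is $\varepsilon$-optimal for the first instance. This relative entropy is at least $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))\ge\ell/5$. Each query has divergence $D^2/(2\sigma^2)$. ∎

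**Hiding an advantage at one scale.**

**Theorem 4.2.** *For every order and every envelope, $C^*\gtrsim V\,G(3\varepsilon)$.*

*Proof.* First take the base means and zero biases. Raising any nonreference arm by $3\varepsilon$ gives an alternative for Lemma 4.1. Each such arm therefore needs $\gtrsim V$ queries in expectation, which gives the classical bound $VN$.

Next fix $j$ with $k=\lfloor\psi_j/(3\varepsilon)\rfloor\ge1$, and a set $W$ attaining $w_k$. Choose the reference arm $x_0$ so that $|W\setminus\{x_0\}|\ge|W|/2$. Let $r(x)$ be the size of the longest chain in $\{y\in W:y\prec x\}$. Use the base means and
$$\beta_x(f)=3\varepsilon\,r(x)\,\mathbf 1\{f\le2^j\}.$$
This is admissible because $r$ is monotone and at most $k$.

For $z\in W\setminus\{x_0\}$, increase $r(z)$ by one and $\mu_z$ by $3\varepsilon$. The result is admissible, since $r(z)+1\le k$ and $r(y)\ge r(z)+1$ whenever $z\prec y$. Only observations of $z$ at fidelities above $2^j$ change. By Lemma 4.1, each $z$ needs $\gtrsim V$ such queries, for a total cost $\gtrsim V2^jw_k$. ∎

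For the empty order and a power-law envelope, this gives $VNF$ on an instance whose gaps all equal $3\varepsilon/2$. Bias and noise costs thus multiply, as in [3, 5], and the additive bound stated in [1, Section 6] cannot hold in general. We use the product as our baseline.

Each of these empty-order instances has at most one biased arm, so it satisfies (2) for some total order. An algorithm that must work for every total order without being told which one holds therefore still pays $VNF$. This applies in particular to rules that promote by score alone.

**Hiding an advantage across scales.**

**Theorem 4.3.** *For a total order and every envelope,*
$$C^*\gtrsim V\,K_3(4\varepsilon),\qquad C^*_{\rm ex}\gtrsim K_2(4\varepsilon).$$

*Proof.* Label the arms $0,1,\ldots,n$ in increasing order, where $n=N-1$, and let $0$ be the reference arm. Put $J=J(4\varepsilon)$. Steps 1–3 fix $a<J$, and all sums run over indices in $\{a,\ldots,J-1\}$.

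*Step 1: the instances.* Define $d_j\ge0$ by $\sum_{i\ge j}d_i=\psi_j/4$, and let $T_p=\sum_j(2^jd_j)^{1/p}$. Subadditivity of $u^{1/p}$ gives
$$(2^j\psi_j)^{1/p}\le4^{1/p}\sum_{i\ge j}2^{(j-i)/p}(2^id_i)^{1/p}.$$
Summing over $j$ yields
$$T_p^p/\varepsilon\gtrsim I_p(a,4\varepsilon).\tag{3}$$

The base instance has the base means and the biases
$$\beta_x(f)=\sum_{j:\,2^j\ge f}d_jx/n.$$
Given $z\in\{1,\ldots,n\}$ and heights $\theta_j\ge0$ with $5\varepsilon/2<\sum_j\theta_j\le3\varepsilon$, define
$$\xi_j^z(x)=\big(\theta_j-d_j(x-z)/n\big)_+\,\mathbf 1\{x\ge z\}.$$
The alternative indexed by $z$ is
$$\mu_x^z=\mu_x+\sum_j\xi_j^z(x),\qquad \beta_x^z(f)=\sum_{j:\,2^j\ge f}\big(d_jx/n+\xi_j^z(x)\big).$$

Each summand of the bias equals $d_jx/n$ for $x<z$, and $\max\{d_jx/n,\ d_jz/n+\theta_j\}$ for $x\ge z$. It is nondecreasing in $x$, so (2) holds. If $j$ is the first index in the sum, then
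$$\beta_x^z(f)\le\psi_j/4+3\varepsilon\le\psi_j\le\psi(f),$$
so (1) holds. The base instance is admissible for the same reasons.

Arm $0$ is unchanged and $\mu_z^z>5\varepsilon/2$, so the two instances share no $\varepsilon$-optimal arm. Their proxy means differ by
$$D_z(x,f)=\sum_{j:\,2^j<f}\xi_j^z(x),\tag{4}$$
which vanishes unless $f>2^a$. Below, indices with $d_j=0$ receive height zero and are omitted.

*Step 2: noisy evaluations.* Take $\theta_j=3\varepsilon(2^jd_j)^{1/3}/T_3$ and draw $z$ uniformly. For every $x$,
$$\mathbb E_z\,\xi_j^z(x)^2\le\frac{\theta_j^2}{n}+\int_0^\infty(\theta_j-d_ju)_+^2\,du=\frac{\theta_j^2}{n}+\frac{9\varepsilon^32^j}{T_3^3}.$$
Apply Minkowski's inequality to (4), using $\sum_{2^j<f}2^{j/2}\le4\sqrt f$. For every query,
$$\big(\mathbb E_zD_z(x,f)^2\big)^{1/2}\le3\varepsilon\sqrt{\frac{f}{n2^a}}+12\varepsilon\sqrt{\frac{\varepsilon f}{T_3^3}}.$$
Hence
$$\mathbb E_zD_z(x,f)^2\le\frac{225\,\varepsilon^2f}{\min\{n2^a,\ T_3^3/\varepsilon\}}.$$
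Average Lemma 4.1 over $z$, with the base instance first. By (3),
$$C^*\gtrsim V\min\{N2^a,\ I_3(a,4\varepsilon)\}.\tag{5}$$

*Step 3: exact evaluations.* Run a deterministic algorithm on the base instance, and let $B$ be its cost. Take $\theta_j=3\varepsilon(2^jd_j)^{1/2}/T_2$. For a given $z$, call level $j$ *seen* if some query $(x,f)$ has $f>2^j$ and $\xi_j^z(x)>0$.

For fixed $x$, at most $1+n\theta_j/d_j$ values of $z$ have $\xi_j^z(x)>0$. For uniform $z$, the expected total height seen by one query is therefore at most
$$\sum_{j:\,2^j<f}\theta_j\Big(\frac1n+\frac{\theta_j}{d_j}\Big)\le f\Big(\frac{3\varepsilon}{n2^a}+\frac{18\varepsilon^2}{T_2^2}\Big).$$

If $B<\min\{n2^a,T_2^2/\varepsilon\}/42$, some $z$ has total seen height below $\varepsilon/2$. Set its seen heights to zero. The remaining heights sum to more than $5\varepsilon/2$ and define an alternative with an identical transcript. The algorithm then errs on one of the two instances. Thus
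$$C^*_{\rm ex}\gtrsim\min\{N2^a,\ I_2(a,4\varepsilon)\}.\tag{6}$$

*Step 4: choosing the first level.* For $p=2$ or $3$, let $a^*\le J$ be the least index with $N2^{a^*}\ge I_p(a^*,4\varepsilon)$. Then $K_p(4\varepsilon)\le2N2^{a^*}$.

If $a^*>0$, apply (5) or (6) at $a=a^*-1$, where the minimum is $N2^{a^*-1}$. If $a^*=0$, use the zero-bias instances of Theorem 4.2. In the exact setting, these force a query to every nonreference arm. ∎

**Bounded observations.** If $\psi\le1/4$ and $\varepsilon\le1/12$, adding $1/2$ puts all the means above in $[1/4,3/4]$. There the Bernoulli divergence is at most $16D^2/3$. Both noisy lower bounds therefore also hold for observations in $[0,1]$, with $\sigma=1/2$.

## 5 CORK: Capacity-Ordered Knockout

Put $J=J(\varepsilon/4)$ and choose a starting level $a\in\{0,\ldots,J\}$. CORK starts with all arms active, visits the fidelities $2^a,\ldots,2^{J-1}$, and ends with a final stage at $2^J$. If $a=J$, it runs only the final stage.

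**Order-aware comparisons.** Let $b_j(x,y)=0$ if $x\prec y$, and $b_j(x,y)=\psi_j$ otherwise. By (1) and (2),
$$\mu_x-\mu_y\le m_x(2^j)-m_y(2^j)+b_j(x,y).\tag{7}$$

**Tolerances and sample sizes.** For $a\le j<J$, let $c_j=2^j\psi_j$ and $S_p=\sum_jc_j^{1/p}$. Set
$$\pi_j=\mathbf 1\{j=a\}+\frac1{J-a}+\sum_{p=2}^4\frac{c_j^{1/p}}{S_p},\qquad \eta_j=\frac{\varepsilon}{600}\sum_{i=a}^j2^{i-j}\pi_i.$$
Since $\sum_j\pi_j=5$,
$$\sum_j\eta_j\le\frac{\varepsilon}{60},\qquad \eta_{j+1}\ge\frac{\eta_j}2,\qquad \eta_j\ge\frac{\varepsilon\pi_j}{600}.\tag{8}$$
In particular $\eta_j<\psi_j$. The sample size is
$$n_j=\max\Big\{1,\ \Big\lceil64\sigma^2\Big(\frac1{\eta_j^2}+\frac{\ell}{\varepsilon\eta_j}\Big)\Big\rceil\Big\}.$$

**Elimination rule.** At each level $j$, perform the following round six times.

1. Query every active arm $n_j$ times at fidelity $2^j$, obtaining pilot averages $p_x$.
2. Choose a maximal family of disjoint ordered pairs $(x,y)$ of distinct active arms satisfying $p_x-p_y+b_j(x,y)\le\eta_j$.
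3. Query every active arm another $n_j$ times, obtaining fresh averages $q_x$.
4. In each chosen pair $(x,y)$, eliminate $x$ if $q_x-q_y+b_j(x,y)\le2\eta_j$.

The pilot finds comparisons that are likely to succeed. Because the pairs are disjoint, each arm faces at most one test per round.

**Final stage.** Work at fidelity $2^J$. In round $r=1,2,\ldots$, pair the survivors arbitrarily, with one bye if needed. Put $e_r=(\varepsilon/12)(3/4)^r$. Give each paired arm $\max\{1,\lceil4\sigma^2(\ell+r)/e_r^2\rceil\}$ fresh queries, and keep the arm with the higher average. Return the last survivor.

## 6 Main Upper Bounds and Minimax Optimality

**Lemma 6.1 (Correctness).** *With probability at least $1-\delta$, CORK returns a $(7\varepsilon/8)$-optimal arm. If $\sigma=0$, it always does.*

*Proof.* Mark an optimal arm. Whenever the marked arm is eliminated before the final stage, pass the mark to its partner, which survives that round.

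Consider round $t$, at level $j=j(t)$. If the marked arm $x$ is the first member of a pair $(x,y)$, put
$$\zeta_t=(q_x-q_y)-\big(m_x(2^j)-m_y(2^j)\big).$$
Otherwise put $\zeta_t=0$. By (7), the marked terminal mean falls by at most $2\eta_j+|\zeta_t|$ in this round.

Given the past and the pilot, $\zeta_t$ is centered and sub-Gaussian with variance proxy
$$s_t^2=\frac{2\sigma^2}{n_j}\le\frac1{32}\min\Big\{\eta_j^2,\ \frac{\varepsilon\eta_j}{\ell}\Big\}.$$
Since $e^{|u|}\le e^u+e^{-u}-1+|u|$, the conditional expectation of $e^{\lambda|\zeta_t|}$, for $\lambda>0$, is at most
$$2e^{\lambda^2s_t^2/2}-1+\lambda s_t\le e^{\lambda^2s_t^2}+\lambda s_t\le e^{\lambda^2s_t^2+\lambda s_t}.$$
Iterating and applying Chernoff's bound gives, with probability at least $1-\delta/2$,
$$\sum_t|\zeta_t|\le\sum_ts_t+2\Big(\ell\sum_ts_t^2\Big)^{1/2}.$$
By (8), $\sum_t\eta_{j(t)}\le\varepsilon/10$. The total loss is therefore at most
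$$\frac\varepsilon5+\frac\varepsilon{50}+\frac{2\varepsilon}{\sqrt{320}}<\frac{3\varepsilon}8.$$

In round $r$ of the final stage, fix a survivor maximizing $m_x(2^J)$. The probability that it loses to an arm whose proxy mean is lower by more than $e_r$ is at most $e^{-\ell-r}$. These probabilities sum to less than $\delta/2$, and $\sum_re_r=\varepsilon/4$. Converting back to terminal means loses at most $\psi_J\le\varepsilon/4$. The total is at most $7\varepsilon/8$. If $\sigma=0$, none of the exceptional events can occur. ∎

**Lemma 6.2 (Expected cost).** *Let $u_j=w_{\lfloor\psi_j/\eta_j\rfloor}$ and $I_p=I_p(a,\varepsilon/4)$. Then*
$$\mathbb E[\mathrm{Cost}]\lesssim N2^a(1+V)+\sum_{j=a}^{J-1}2^jn_ju_j,\tag{9}$$
*and consequently*
$$\mathbb E[\mathrm{Cost}]\lesssim N2^a(1+V)+w\Big(I_2+VI_3+\frac{\sigma^2}{\varepsilon^2}I_4\Big).\tag{10}$$

*Proof.* If $M$ arms enter the final stage, at most $M2^{2-r}$ play in round $r$. Since $e_r^{-2}$ grows by the factor $16/9<2$, that stage costs $\lesssim M2^J(1+V)$. This settles the case $a=J$.

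Now consider a round at level $j$, with active set $A$. Suppose $x_1\prec\cdots\prec x_k$ are unmatched and $k\ge2$. Maximality gives
$$p_{x_i}-p_{x_{i+1}}>\eta_j\quad(i<k),\qquad p_{x_k}-p_{x_1}+\psi_j>\eta_j.$$
Adding these inequalities yields $k\eta_j<\psi_j$. Thus at most $u_j$ arms are unmatched, whatever the pilot values are.

Call an arm unstable if $|p_x-q_x|>\eta_j/2$. Given the history before the round, Chebyshev's inequality bounds the probability of this by $8\sigma^2/(n_j\eta_j^2)\le1/8$. Every pair without an unstable arm produces an elimination. The conditional expected number of survivors is therefore at most
$$|A|-\frac{|A|-u_j}2+\frac{|A|}8=\frac58|A|+\frac{u_j}2.$$

Let $N_j$ be the expected number of arms entering level $j$. Since $(5/8)^6<1/16$,
$$N_{j+1}\le N_j/16+4u_j/3.$$
Put $v_j=2^jn_j$ for $j<J$, and $v_J=v_{J-1}$. As $n_{J-1}\gtrsim1+V$, the expected cost, including the final stage, is $\lesssim\sum_{j=a}^Jv_jN_j$. By (8), $v_{j+1}\le8v_j$, so
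$$v_{j+1}N_{j+1}\le\tfrac12v_jN_j+11\,v_ju_j.$$
Summing over $j$ and using $n_a\lesssim1+V$ proves (9).

Finally, $u_j\le w\psi_j/\eta_j$, so
$$2^jn_ju_j\lesssim w\Big(\frac{c_j}{\eta_j}+\frac{\sigma^2\ell}{\varepsilon}\frac{c_j}{\eta_j^2}+\sigma^2\frac{c_j}{\eta_j^3}\Big).$$
For each $p\in\{2,3,4\}$, (8) gives $\eta_j\gtrsim\varepsilon c_j^{1/p}/S_p$. Hence
$$\sum_j\frac{c_j}{\eta_j^{p-1}}\lesssim\frac{S_p^p}{\varepsilon^{p-1}},$$
which proves (10). ∎

**Theorem 6.3 (Arbitrary envelopes).** *For a total order,*
$$\frac{\sigma^2\log(1/\delta)}{\varepsilon^2}K_3(4\varepsilon)\ \lesssim\ C^*\ \lesssim\ \frac{\sigma^2\log(N/\delta)}{\varepsilon^2}K_3(\varepsilon/4),$$
$$K_2(4\varepsilon)\ \lesssim\ C^*_{\rm ex}\ \lesssim\ K_2(\varepsilon/4).$$
*For every partial order,*
$$V\,G(3\varepsilon)\ \lesssim\ C^*\ \lesssim\ V\,G(\varepsilon/4)\log^4N.$$

For total orders, this determines $C^*_{\rm ex}$, and also $C^*$ when $\delta\le1/N$, up to absolute constants and a constant rescaling of $\varepsilon$.

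*Proof.* The lower bounds are Theorems 4.2 and 4.3. The exact upper bound is (10) with $\sigma=0$, optimized over $a$.

For the noisy bound, let $L=\lceil\log_2N\rceil$, let $a^*$ attain $K_3(\varepsilon/4)$, and take $a=\max\{a^*,J-L\}$. If $a>a^*$, then
$$N2^a\le2^J\le2I_3(a^*,\varepsilon/4),$$
because $\psi_{J-1}>\varepsilon/4$. In either case, $N2^a+I_3(a,\varepsilon/4)\lesssim K_3(\varepsilon/4)$. We have $I_2\le I_3$, and Hölder's inequality gives $I_4\le(J-a)I_3\le LI_3$. Now apply (10).

For a partial order, take $a=\max\{0,J-L\}$, so that $N2^a\lesssim G(\varepsilon/4)$. By (8), $\eta_j\ge\varepsilon/(600L)$. Therefore $n_j\lesssim VL^2$, and subadditivity gives $u_j\le300L\,w_{\lfloor4\psi_j/\varepsilon\rfloor}$. The sum in (9) has at most $L$ terms, each $\lesssim VL^3G(\varepsilon/4)$. ∎

**Theorem 6.4 (Power laws).** *Let $\psi(f)=gf^{-\alpha}$, with $F$ and $\Lambda$ as in Section 1.*

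*(a) If $\alpha<1$, then $C^*\asymp V(N+wF)$ for every partial order.*

*(b) If $\alpha=1$ and the order is total, then $C^*_{\rm ex}\asymp N+F\Lambda^2$, and*
$$V(N+F\Lambda^3)\ \lesssim\ C^*\ \lesssim\ V(N+F\Lambda^3)+\frac{\sigma^2}{\varepsilon^2}F\Lambda^4.$$
*In particular, $C^*\asymp V(N+F\Lambda^3)$ when $\delta\le1/\min\{N,F\}$.*

*(c) If $\alpha>1$ and the order is total, then $C^*\asymp V(N+FN^{1-1/\alpha})$.*

*Proof.* For $t\in[\varepsilon/4,4\varepsilon]$, we have $2^{J(t)}\asymp F$. If $J(t)=0$, then $F\asymp1$ and $K_p(t)\asymp G(t)\asymp N$, in agreement with each formula. Assume $J=J(t)\ge1$, so that $g/t\asymp F^\alpha$.

(a) The numbers $2^j\psi_j$ increase geometrically, so $I_p(0,t)\asymp F$ for each $p$. Use (10) with $a=0$. For the lower bound, $G(t)\ge N+w2^{J-1}$.

(b) With $k=J-a$,
$$N2^a+I_p(a,t)\asymp NF2^{-k}+Fk^p.$$
Taking $k=\min\{J,\lceil\log_2N\rceil\}$ makes this $\lesssim N+F\Lambda^p$, simultaneously for all $p$. Conversely, the first term is always $\gtrsim N$. If $k\ge\Lambda/2$, the second term is $\gtrsim F\Lambda^p$. Otherwise the first is $\gtrsim F2^{\Lambda/2}\gtrsim F\Lambda^p$. Apply (10) and Theorem 4.3.

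(c) For $a<J$, geometric decay gives $I_p(a,t)\asymp F^\alpha2^{a(1-\alpha)}$. The weighted arithmetic–geometric mean inequality gives
$$N2^a+F^\alpha2^{a(1-\alpha)}\ge FN^{1-1/\alpha}.$$
Also $N2^a\ge N$, and $a=J$ costs order $NF$. Thus $K_p(t)\gtrsim N+FN^{1-1/\alpha}$. Choosing $2^a\asymp\max\{1,FN^{-1/\alpha}\}$ attains this order for all $p$. Apply (10) and Theorem 4.3 again. ∎

The three logarithms in (b) have separate causes. There are about $\Lambda$ equally expensive levels. Their tolerances add, so each level retains $\Lambda$ times more arms. Their noise variances also add, so each retained arm needs $\Lambda$ times more samples. Theorem 4.3 shows that no algorithm can avoid the combined factor.

## 7 Practical Instantiation for NAS

Capacity is unlikely to order biases perfectly, and larger models cost more per step. For $\alpha<1$, each of these changes has a sharp answer.

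**Approximate orderings.**

**Theorem 7.1.** *Let $\psi(f)=gf^{-\alpha}$ with $\alpha<1$. For a known $h\in[0,g]$, weaken (2) to*
$$x\prec y\quad\Longrightarrow\quad\beta_x(f)\le\beta_y(f)+hf^{-\alpha}.$$
*With $H=\max\{1,(h/\varepsilon)^{1/\alpha}\}$, we have $C^*\asymp V(NH+wF)$.*

*Proof.* Start CORK at the least $a$ with $6h\sum_{j\ge a}2^{-j\alpha}\le\varepsilon/8$, or at $J$ if that is smaller. Then $2^a\lesssim H$. Inequality (7) gains an error $h2^{-j\alpha}$, which adds at most $\varepsilon/8$ to the loss in Lemma 6.1. Lemma 6.2 does not use (2), so it gives the upper bound.

The class contains all ordered instances with envelope $gf^{-\alpha}$ and all unordered instances with envelope $hf^{-\alpha}$. Apply Theorem 6.4(a) to each subclass for the lower bound. ∎

Thus the whole pool needs only enough training to resolve violations of the order. The case $h=g$ recovers the unordered baseline.

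**Architecture-dependent costs and envelopes.**

**Theorem 7.2.** *Let the order be total and $\alpha<1$. Suppose a query costs $\kappa(x)f$ and arm $x$ has envelope $g_xf^{-\alpha}$, where $\kappa(x)>0$ and $g_x$ are known and nondecreasing along the order. Put $F_x=\max\{1,(g_x/\varepsilon)^{1/\alpha}\}$. Under (2),*
$$C^*\asymp V\Big(\sum_x\kappa(x)+\max_x\kappa(x)F_x\Big).$$

*Proof.* Let $\bar\kappa$ and $\bar F$ belong to the top arm, and use its envelope for all arms. For $i\ge0$, put
$$\mathcal X_i=\{x:2^{-i-1}\bar\kappa<\kappa(x)\le2^{-i}\bar\kappa\}.$$
Run CORK with parameters $(\varepsilon/4,\delta/2)$ on each nonempty group. Then estimate the proxy mean of the winner of group $i$ at fidelity $2^{J(\varepsilon/4)}$, to within $\varepsilon/4$ and with failure probability $2^{-i-2}\delta$. Return the winner with the largest estimate.

Only the run on one group containing an optimal arm needs to succeed. With probability at least $1-\delta$, the loss is at most $\varepsilon/4$ from that run, $\varepsilon/4$ from bias, and $\varepsilon/2$ from estimation. The expected cost is
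$$\lesssim V\sum_i2^{-i}\bar\kappa\big(|\mathcal X_i|+(1+i)\bar F\big)\lesssim V\Big(\sum_x\kappa(x)+\bar\kappa\bar F\Big).$$

For the lower bound, repeat the proof of Theorem 4.2 with the bottom arm as reference. The zero-bias instances give $V\sum_x\kappa(x)$. If $g_x<3\varepsilon$ for the top arm, then $\bar F\asymp1$ and this suffices. Otherwise take $W$ to be the top arm alone. No other arm is then biased, and the construction gives $V\bar\kappa\bar F$. ∎

The bias-resolution term, which in [1] is a sum over architectures, becomes a maximum.

## 8 Discussion, Limitations, and Extensions

**Remaining gaps.** At $\alpha=1$ and constant $\delta$, our bounds on the overhead are $\Lambda^3$ and $\Lambda^4$, and we do not close this gap. For general envelopes on a total order, the corresponding gap is at most $\log N$. For general partial orders, Theorem 6.3 leaves a factor $\log^4N$ outside the power-law case $\alpha<1$.

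**The order is an assumption.** We report no experiments, and parameter count need not give the right order. Wide, shallow cells tend to converge quickly [21], so in some spaces "deeper and narrower" may be more appropriate. A sufficient condition for (2) is that the gain $m_x(f')-m_x(f)$ increases along the order whenever $f'>f$, as one sees by letting $f'\to\infty$. Tabular benchmarks allow this condition to be examined over their recorded budgets.

**Scope of the guarantees.** We assume a valid upper envelope and independent queries. The bounds concern worst-case expected cost. A gap-dependent characterization remains open.

## 9 Conclusion

Knowing which of two architectures has more left to gain changes the cost of search. For a total capacity order and $\alpha<1$, the product $NF$ becomes the sum $N+F$, with no assumption on terminal accuracy. For a partial order, its width determines how many full evaluations the search costs. At $\alpha=1$, errors accumulate over all fidelity scales, and the optimal high-confidence overhead is a cubed logarithm.

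## References

1. L. Lemma and F. Detective. Capacity-aware multi-fidelity architecture evaluation: Best-arm identification with proxy bias and costs. 2026.
2. K. Kandasamy, G. Dasarathy, J. Schneider and B. Póczos. The multi-fidelity multi-armed bandit. NeurIPS, 2016.
3. R. Poiani, A. M. Metelli and M. Restelli. Multi-fidelity best-arm identification. NeurIPS, 2022.
4. X. Wang, Q. Wu, W. Chen and J. C. S. Lui. Multi-fidelity multi-armed bandits revisited. NeurIPS, 2023.
5. R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli and M. Restelli. Optimal multi-fidelity best-arm identification. NeurIPS, 2024.
6. Q. Wang and W. You. Ranking-and-selection with multiple correct answers and non-answerable estimates. arXiv:2606.21889, 2026.
7. K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016.
8. L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
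9. C. Fiegel, V. Gabillon and M. Valko. Adaptive multi-fidelity optimization with fast learning rates. AISTATS, 2020.
10. É. de Montbrun and S. Gerchinovitz. Certified multi-fidelity zeroth-order optimization. SIAM/ASA J. Uncertainty Quantification, 2024.
11. J. Wang, I. Stelmakh, Y. Wei and N. B. Shah. Debiasing evaluations that are biased by evaluations. arXiv:2012.00714, 2020.
12. S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
13. M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
14. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.
15. R. Kleinberg and T. Leighton. The value of knowing a demand curve. FOCS, 2003.
16. U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Computing, 1994.
17. E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
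18. S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
19. E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
20. C. Greene and D. J. Kleitman. The structure of Sperner $k$-families. J. Combinatorial Theory A, 1976.
21. Y. Shu, W. Wang and S. Cai. Understanding architectures learnt by cell-based neural architecture search. ICLR, 2020.
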